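\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{enumerate}
\usepackage[letterpaper,hmargin=1in,vmargin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\quad$\Box$\medbreak}

\begin{document}

\title{A Tight 2-Approximation for the Minimum Vehicle $OPT=1$ Problem\\
with Unit-Time Windows on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service requests are placed on a weighted tree, each with a time window of unit length, and vehicles may start and stop anywhere and at any time.  Given that one vehicle could service every request, the goal is to find routes that do so with as few vehicles as possible.  Frederickson and Wittman showed how to find six such routes.  We give a deterministic polynomial-time algorithm that finds two, without increasing the speed or relaxing any window.  Finding a single route is NP-hard even on a star, so the bound is the best possible unless P $=$ NP.  The exponent in the running time is a very large constant.
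\end{abstract}

\section{Introduction}

In \cite{FWrepair}, Frederickson and Wittman gave constant-factor approximations for the Traveling Repairman Problem with unit-time windows, in which one vehicle tries to reach as many requests as it can while their windows are open.  When no request may be dropped, the quantity to minimize is the size of the fleet.  In \cite{FWmulti}, the same authors studied the case in which a fleet of one is known to be enough, the \emph{Minimum Vehicle $OPT=1$ Problem}.  On a tree, their algorithm SINGLE-REPAIR splits the requests into two sets, routes each set with expanded windows, and outputs three time-shifted copies of each route, for a total of six.  We know of no published improvement on this bound.  In this paper we reduce it to two, which is optimal unless P $=$ NP.

The $OPT=1$ question comes from Nagarajan and Ravi \cite{Nagarajan}, who find 14 paths in a general metric when the vehicles share a depot and a deadline.  Minimizing the number of tours of bounded length on a tree is studied in \cite{Becker,Dufay}.  For a single vehicle with unit-time windows, extra speed can be traded for coverage.  On a tree, speed $4+\epsilon$ suffices to service everything that a unit-speed vehicle could \cite{FWrepair}, and smaller speedups are treated in \cite{FWspeed}.  Windows of arbitrary lengths are much harder: Zhao and Xiao \cite{Zhao} show that maximizing the number of requests serviced then has no constant approximation unless P $=$ NP, even on an ultrametric.

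Several of our ingredients are borrowed.  Shifting a route in time to make up for imprecise service times is the idea of \cite{FWmulti}.  Dynamic programming on a tree for a constant number of route segments appears in the work of Sitters \cite{Sitters}.  Separating a tree into a backbone and light branches follows Becker and Paul \cite{Becker}.  Choosing the place for a cut by averaging is the shifting technique of \cite{Baker,Hochbaum}.

In Section~\ref{section:slots}, we divide time into short slots.  One of our vehicles runs slightly early and the other slightly late, so that neither needs to be timed precisely within a slot.  In Section~\ref{section:cuts}, we define a polynomial-size family of ways to cut the requests into an earlier and a later set.  In Section~\ref{section:algorithm}, we give the algorithm TWO-REPAIR, which searches over sequences of such cuts.

The difficulty is that a cut can separate requests that the optimal vehicle reaches in one trip, so that some edges must be traversed again.  Even a tiny loss per cut is unaffordable, since the optimal vehicle may never be idle and the delays would accumulate.  In Section~\ref{section:paying}, we show that the two vehicles together can absorb a cut at no net cost.  In Section~\ref{section:main}, we divide the work so that neither falls behind, which proves the main theorem.  Section~\ref{section:hardness} gives the matching lower bound.

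Our algorithm and that of \cite{FWmulti} have opposite strengths.  SINGLE-REPAIR uses six vehicles but is simple and fast.  TWO-REPAIR settles the approximation ratio, but its running time is a polynomial of enormous degree.  Our guarantee concerns only trees and only instances for which one vehicle suffices.

\section{Slots and Shifting}
\label{section:slots}

The input is a tree with nonnegative rational edge weights and a set of \emph{service requests}.  Each request $x$ is located at a node and has a closed \emph{time window} that opens at a rational time $r(x)$.  All windows have the same length.  A \emph{service run} starts at any node at any time, moves at unit speed, may wait, and services a request instantly by being at its node during its window.  Let $n$ be the number of nodes plus the number of requests.  We fix an arbitrary root of the tree.

We use the constants
$$M=40000,\qquad S=16M,\qquad H=48S^2,\qquad \eta={1\over 2500S},\qquad \kappa=2^H+{2H\over\eta}+2H+1.$$
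Scale times and weights so that every window has length $M$.  Round each edge weight down to a multiple of $\delta=1/(12Hn^2)$.  From now on $w$ and $d$ denote rounded weights and distances.  Every service run remains feasible under these weights.  Recall that if a subtree $T$ contains nodes $u$ and $v$, then a shortest walk from $u$ to $v$ through all nodes of $T$ has length $2w(T)-d(u,v)$ and crosses each edge at most twice.

For an integer $t$, \emph{slot} $t$ is the time interval $[t,t+1)$.  Let $\rho(x)=\lfloor r(x)\rfloor$, and call $t-\rho(x)$ the \emph{age} of $x$ at slot $t$.  Any run that services $x$ does so at an age between $0$ and $M$.  A request is \emph{fresh} at ages $0,1,2$ and \emph{stale} at ages $M-2,M-1,M$.

Our two vehicles are called $E$ (early) and $L$ (late).  The pair $(E,t)$ is \emph{eligible} for $x$ if the age of $x$ at $t$ lies in $[3,M]$.  The pair $(L,t)$ is eligible if that age lies in $[0,M-3]$.  Thus $E$ must avoid fresh requests and $L$ must avoid stale ones.

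A \emph{timetable} consists of at most $2nH$ \emph{used} slots and, for each vehicle and each used slot, a walk with a starting time.  Each walk crosses each edge at most twice.  Under the rounded weights, a walk for slot $t$ must take place within $[t,t+3/2]$ and must leave its vehicle enough time to reach the start of its next walk.  Finally, each request must lie on the walk of a pair that is eligible for it.

\begin{lemma}
\label{lemma:timetable}
From a timetable we can construct two service runs that together service all requests under the original weights.
\end{lemma}

\begin{proof}
Let each vehicle follow its walks under the original weights, starting each walk at its listed time or as soon after that as possible.  The vehicle makes at most $2nH\cdot 3n$ edge crossings, so it is never behind by more than $6Hn^2\delta=1/2$.  Its walk for slot $t$ therefore takes place within $[t,t+2]$.  Now move the run of $E$ two time units earlier and the run of $L$ one unit later.  Their walks for slot $t$ take place within $[t-2,t]$ and $[t+1,t+3]$, respectively.  If the pair is eligible for $x$, its interval lies in $[\rho(x)+1,\rho(x)+M]$, which lies in the window of $x$.
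\end{proof}

\section{Cutting the Requests}
\label{section:cuts}

Divide the slots into \emph{epochs} of $H$ consecutive slots, and divide each epoch into $48S$ \emph{stages} of $S$ consecutive slots.  We keep only those epochs that contain a slot at which some request has age in $[0,M]$, and number them $1,\ldots,q$ in order of time.  Note that $q\le 2n$.

A \emph{cut} for the epoch $[\alpha,\alpha+H)$ is a set $A$ of requests that contains every $x$ with $\rho(x)<\alpha$ and no $x$ with $\rho(x)+M\ge\alpha+H$.  Requests in $A$ are \emph{left} and the others are \emph{right}.  We call this the \emph{side} of a request.

Let $C$ be a subtree that contains the root.  We call it the \emph{core}.  A \emph{branch} is an edge outside $C$ that is incident to $C$, together with everything below that edge.  A request is \emph{below} an edge if it is located at the lower endpoint of the edge or at a descendant of that endpoint.  We now describe how to \emph{cut a branch at $\theta$}, for an integer $\theta$.  The rule compares $\rho(x)$ with a threshold near $\theta$.  It moves the threshold away from the times at which a single visit to a subtree could be forced.

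Define the intervals
$$I_1=[\theta-M-20,\ \theta+20]\qquad\mbox{and}\qquad I_2=[\theta-20,\ \theta+M+20].$$
For an edge $e$ of the branch and $i\in\{1,2\}$, let $P_i(e)$ be the set of values $\rho(x)\in I_i$ of requests $x$ below $e$.  Call $e$ \emph{$i$-narrow} if no two members of $P_i(e)$ differ by more than $M$.  Every edge below an $i$-narrow edge is $i$-narrow.  Give each topmost 1-narrow edge $f$ of the branch the \emph{mark} $\max P_1(f)$, and give each topmost 2-narrow edge $f$ the mark $\min P_2(f)$.  If the set is empty, no mark is given.  Any downward path meets at most two marks.

For a request $x$ in the branch, start with the interval $[\theta-16,\theta+16]$ and walk from the core down to $x$.  At each mark $p$, remove $[p-4,p+4]$ from the current interval and keep a longest remaining component.  Break ties, and order two marks on the same edge, by a fixed rule.  The length is at least $12$ after one mark and at least $2$ after two.  Let $h(x)$ be the midpoint of the final interval.  The request $x$ is left if $\rho(x)<h(x)$ and right otherwise.  Two properties follow at once.
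\begin{enumerate}[(C1)]
\item Left requests have $\rho(x)<\theta+16$, and right requests have $\rho(x)\ge\theta-16$.
\item If an edge has mark $p$, then either all requests below it have $h(x)>p+4$, or all have $h(x)<p-4$.
\end{enumerate}

Call slot $t$ a \emph{front} slot if $|t-\theta|\le20$ and a \emph{back} slot if $|t-\theta-M|\le20$.

\begin{lemma}
\label{lemma:threshold}
Let $e$ be an edge of a branch cut at $\theta$, let $t$ be a slot, and let $Y$ be the set of requests below $e$ with $\rho(x)\in[t-M,t]$.  Measure ages at $t$.
\begin{enumerate}[(i)]
\item If $t$ is a front slot and $P_1(e)\subseteq[t-M,t]$, then $Y$ does not contain all three of a stale request, a fresh left request, and a right request.
\item If $t$ is a back slot and $P_2(e)\subseteq[t-M,t]$, then $Y$ does not contain all three of a fresh request, a stale right request, and a left request.
\end{enumerate}
\end{lemma}

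\begin{proof}
In either case, suppose that $x_0,x_1,x_2$ are three such requests, in the order listed.

In case (i), $[t-M,t]\subseteq I_1$ and $e$ is 1-narrow.  Let $p=\max P_1(f)$ be the mark of the topmost 1-narrow edge $f$ at or above $e$.  Then $p\ge\rho(x_1)\ge t-2$ and $p\le\rho(x_0)+M\le t+2$.  Hence
$$h(x_1)>\rho(x_1)\ge t-2\ge p-4\qquad\mbox{and}\qquad h(x_2)\le\rho(x_2)\le t\le p+2,$$
contradicting (C2).

In case (ii), $[t-M,t]\subseteq I_2$ and $e$ is 2-narrow.  Let $p=\min P_2(f)$ be the mark of the topmost 2-narrow edge $f$ at or above $e$.  Then $p\le\rho(x_1)\le t-M+2$ and $p\ge\rho(x_0)-M\ge t-M-2$.  Hence
$$h(x_1)\le\rho(x_1)\le t-M+2\le p+4\qquad\mbox{and}\qquad h(x_2)>\rho(x_2)\ge t-M\ge p-2,$$
again contradicting (C2).
\end{proof}

A \emph{standard cut} for the epoch $[\alpha,\alpha+H)$ is one obtained from the following choices.
\begin{enumerate}
\item Choose a core $C$ spanned by at most $\kappa$ nodes.  A request located in $C$ is left exactly when $\rho(x)<\alpha+H/2$.
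\item Choose some slots $t$ of the epoch, and for each a subtree $K_t$ of $C$.  The \emph{pass set} of a branch is the set of chosen $t$ for which $K_t$ contains the node at which the branch is attached.
\item Sort the branches by pass set, using fixed orders on pass sets and on edges to make the list unique.  Split the list into at most $\kappa$ intervals, called \emph{groups}.
\item For each group $G$, choose an integer $\theta_G\in[\alpha+3M,\alpha+H-4M]$, and cut every branch of $G$ at $\theta_G$.
\end{enumerate}
By (C1), the result is a cut.  A subtree of $C$ has no more leaves than $C$ does, so each $K_t$ is also spanned by at most $\kappa$ nodes.  A standard cut is therefore determined by a constant number of nodes, list positions, and slots of the epoch.  All standard cuts can be listed in polynomial time.

\section{Algorithm TWO-REPAIR}
\label{section:algorithm}

Given cuts $A_1,\ldots,A_q$ for the epochs, let $A_0$ be empty and let $A_{q+1}$ contain all requests.  These sets are nested, so the \emph{blocks} $B_j=A_{j+1}\setminus A_j$, for $0\le j\le q$, partition the requests.  If $x$ has age in $[0,M]$ at a slot of epoch $j$, then $x\in A_{j+1}\setminus A_{j-1}$.  Such a request is in $B_{j-1}$ if it is left for $A_j$, and in $B_j$ if it is right.

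A \emph{sketch} of an epoch consists of a standard cut, a set of used slots of the epoch, and the following data for each used slot $t$:
\begin{itemize}
\item a subtree $K_t$ spanned by at most $\kappa$ nodes, called the \emph{skeleton}, and two nodes $u_t,v_t$ of $K_t$;
\item for each vehicle $V$, a starting time $\tau(V,t)$ and nonnegative \emph{budgets} $b_{\rm left}(V,t)$ and $b_{\rm right}(V,t)$, all multiples of $\delta$.
\end{itemize}
Writing
\begin{equation}
\label{eq:cost}
c(V,t)=2w(K_t)-d(u_t,v_t)+2b_{\rm left}(V,t)+2b_{\rm right}(V,t),
\end{equation}
we require that $t\le\tau(V,t)$ and $\tau(V,t)+c(V,t)\le t+3/2$.  In particular, budgets are at most $3/4$, and each epoch has polynomially many sketches.

A \emph{plan} is a choice of one sketch per epoch that satisfies two conditions.
\begin{enumerate}[(P1)]
\item If $t<t'$ are consecutive used slots, possibly in different epochs, then for both vehicles $\tau(V,t')\ge\tau(V,t)+c(V,t)+d(v_t,u_{t'})$.
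\item For each $j$, the requests of $B_j$ can be given to eligible pairs $(V,t)$, with $t$ a used slot of epoch $j$ or $j+1$, within the budgets.  That is, the edges needed to connect to $K_t$ the requests of $B_j$ given to $(V,t)$ have total weight at most $b_{\rm right}(V,t)$ if $t$ is in epoch $j$, and at most $b_{\rm left}(V,t)$ if $t$ is in epoch $j+1$.
\end{enumerate}

Algorithm TWO-REPAIR searches for a plan.  If it finds one, it builds a timetable.  The walk for $(V,t)$ goes from $u_t$ to $v_t$ through $K_t$ and through the connecting edges from both blocks.  It starts at $\tau(V,t)$ and has length at most $c(V,t)$.  The algorithm then outputs the two runs given by Lemma~\ref{lemma:timetable}.

\begin{lemma}
\label{lemma:search}
In polynomial time, TWO-REPAIR can find a plan or determine that none exists.
\end{lemma}

\begin{proof}
Condition (P2) for $B_j$ depends only on the sketches of epochs $j$ and $j+1$, and it involves at most $4H$ pairs $(V,t)$.  It holds exactly when we can give each node a set of these pairs so that the following is true.  Every node of $K_t$ carries $(E,t)$ and $(L,t)$.  If a node outside $K_t$ carries $(V,t)$, then so does its neighbor in the direction of $K_t$, and the edge between them is charged to $(V,t)$.  The node of each request of $B_j$ carries a pair eligible for that request.  No pair is charged more than its budget.

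Apart from the budgets, each constraint involves one node or two adjacent nodes.  We sweep the tree from the leaves up, merging the children of a node one at a time.  For each of the at most $2^{4H}$ sets that the node could carry, we record the achievable vectors of charges within budget.  There are at most $(1/\delta+1)^{4H}$ such vectors, so the test takes polynomial time.

We then process the epochs in order.  A state after epoch $j$ consists of the sketch of that epoch and, for the last used slot $t$ so far (if any), the values $t$, $v_t$, and $\tau(V,t)+c(V,t)$ for both vehicles.  There are polynomially many states.  Conditions (P1) and (P2) can be checked on each transition, with $B_0$ checked at the beginning and $B_q$ at the end.  Standard backtracking recovers the plan and its connecting edges.
\end{proof}

\section{Paying for a Cut}
\label{section:paying}

It remains to show that a plan exists whenever a single run $R^*$ services all requests.  The constructions in this section and the next are used only in the analysis.

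Let $t(x)$ be the slot in which $R^*$ services $x$, and let the used slots be the values $t(x)$.  For a used slot $t$, let $T_t$ be the subtree spanned by the requests with $t(x)=t$, and let $u_t$ and $v_t$ be the locations of the first and last of them to be serviced.  Between those two services, $R^*$ spends time at least
$$c^*(t)=2w(T_t)-d(u_t,v_t).$$
Thus $w(T_t)\le c^*(t)\le1$.

For the rest of this section, fix an epoch.  The \emph{load} of an edge $e$ is $w(e)$ times the number of used slots $t$ of the epoch with $e\in T_t$.  The total load is at most $H$.  Call an edge \emph{heavy} if it and the edges below it have total load more than $\eta$.  At most $H/\eta$ heavy edges have no heavy edge below them.  Let the core $C$ be spanned by the root, the lower endpoints of these edges, and the nodes $u_t,v_t$ for the used slots of the epoch.  These are at most $\kappa$ nodes.  The core contains every heavy edge, so each branch has load at most $\eta$.  Take $K_t=T_t\cap C$.

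Go through the sorted list of branches, starting a new group whenever the pass set changes or the load of the group would exceed $\eta$.  Two consecutive groups with the same pass set have total load more than $\eta$.  Hence there are at most $2^H+2H/\eta\le\kappa$ groups.

For an edge $e$ of a branch, let $N(e)$ be the set of slots $t$ of the epoch such that some request below $e$ has $t(x)=t$.  If $t\in N(e)$, we call $(e,t)$ a \emph{visit}, of weight $w(e)$.  Since $u_t\in C$, we have $e\in T_t$ exactly when $t\in N(e)$, and in that case $t$ belongs to the pass set of the branch.  For a group $G$, let $a^*_G(t)$ be the total weight of the visits at slot $t$ to edges of $G$.  Then
\begin{equation}
\label{eq:optcost}
c^*(t)=2w(K_t)-d(u_t,v_t)+2\sum_G a^*_G(t).
\end{equation}

Each group will be cut within a single stage.  We first spread the groups among the stages so that little work is disturbed at any one time.  For a stage $J$, write $\lambda_G(J)=\sum_{t\in J}a^*_G(t)$.

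\begin{lemma}
\label{lemma:stages}
Each group $G$ can be given a stage $J_G$ of the epoch so that, for every stage $J$,
$$\sum_{G:\,J_G=J}\lambda_G(J)\le{1\over24}.$$
\end{lemma}

\begin{proof}
Choose each $J_G$ independently and uniformly from the $m=48S$ stages.  We have $\sum_G\lambda_G(J)\le S$ and $\lambda_G(J)\le\eta$.  The sum for $J$ therefore has mean at most $S/m=1/48$ and variance at most $\eta S/m$.  By Chebyshev's inequality, it exceeds $1/24$ with probability at most $48^2\eta S/m$.  Summing over the stages gives a failure probability of at most $2304/2500<1$.
\end{proof}

Now fix a group $G$, with pass set $\Pi$ and stage $J=J_G$.  We call the members of $\Pi$ \emph{passes}.  Let $X_t$ be the set of requests in the branches of $G$ with $t(x)=t$.  Once $\theta_G$ is chosen, every such request has a side.  An \emph{assignment} gives each request of $X_t$, for each $t$ in the epoch, to an eligible pair $(V,s)$ with $s\in\Pi$.  The \emph{label} of the request is the triple consisting of $V$, $s$, and its side.  Define
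$$a_G(V,s)=\sum_{e\in G}w(e)\cdot\Big(\mbox{number of distinct labels of the form $(V,s,\cdot)$ below $e$}\Big).$$
Because $s\in\Pi$, every branch of $G$ is attached to $K_s$.  So $a_G(V,s)$ is what $G$ contributes to the two budgets of $(V,s)$ together.

The next lemma is the heart of the proof.  One vehicle, the \emph{helper}, does all work that is moved from one slot to another.

\begin{lemma}
\label{lemma:free}
There is a value $\theta_G$, permitted in a standard cut, such that for either choice of helper some assignment satisfies
\begin{enumerate}[(a)]
\item $a_G(V,s)\le a^*_G(s)$ whenever $V$ is not the helper or $s\notin J$, and
\item $\sum_{s\in J}\big(a_G(E,s)+a_G(L,s)\big)\le2\lambda_G(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate time so that $J=[0,16M)$.  We will choose $\theta=\theta_G$ in $[3M,12M)$, which is permitted.  Most visits will account for two labels.  A few near the cut will need three, and we will recover the difference elsewhere in the stage.

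\medskip\noindent\emph{Risky visits.}
Divide $[2M,14M)$ into 48 cells of $M/4$ slots each.  Let $Q$ consist of the first and last pass of each cell that contains a pass, so that $|Q|\le96$.  A pass $t\in[2M,14M)$ is \emph{inner} if its distance from every member of $Q$ exceeds 50.  For an inner pass $t$, let $s^-(t)$ and $s^+(t)$ be the first and last pass of its cell.  They lie on opposite sides of $t$, at distances between 50 and $M/4$.

A visit $(e,t)$ is \emph{isolated} if no other member of $N(e)$ is within distance $M+40$ of $t$.  It is \emph{risky} if $t$ is inner and the visit is not isolated.  Say that a slot $t$ is \emph{in range} of $s\in Q$ if $5\le|t-s|\le M-5$.  Let $n_e(s)$ be the number of members of $N(e)$ in range of $s$, and define
$$g(s)=\sum_{e\in G}w(e)\max\{n_e(s)-1,\,0\}.$$
Let $s^*\in Q$ maximize $g$, and put $g^*=g(s^*)$.  If $Q$ is empty, put $g^*=0$ and omit every step that involves $s^*$.

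We claim that the risky visits have total weight at most $192g^*$.  Let $(e,t)$ be risky, and let $t'\ne t$ be a member of $N(e)$ with $|t'-t|\le M+40$.  By symmetry, assume that $t'>t$.  If $t'-t\le M/2$, then both $t$ and $t'$ are in range of $s^-(t)$.  Otherwise $M/4<t'-s^+(t)<M-10$, and both are in range of $s^+(t)$.  Thus each risky visit to $e$ is counted by some $n_e(s)\ge2$.  For such $s$ we have $n_e(s)\le2(n_e(s)-1)$.  The total weight is therefore at most $2\sum_{s\in Q}g(s)\le192g^*$.

\medskip\noindent\emph{Choosing $\theta$.}
If $s^*\ge8M$ or $Q$ is empty, the candidates for $\theta$ are the integers in $[3M,5M)$.  Otherwise they are the integers in $[10M,12M)$.  For any candidate, the slots in range of $s^*$ lie in $J$, and either all of them exceed $\theta+M+20$ or all of them are less than $\theta-20$.

Discard a candidate if $\theta$ or $\theta+M$ is within distance 70 of a member of $Q$.  At most $2\cdot96\cdot141<M$ candidates are discarded, so at least $M$ remain.  For each remaining candidate, every pass that is a front or back slot is inner.  A given slot is front or back for at most 82 candidates.  By averaging, we can choose $\theta$ so that the risky visits at front and back slots have total weight at most
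\begin{equation}
\label{eq:loss}
{82\cdot192\,g^*\over M}\le g^*.
\end{equation}

\medskip\noindent\emph{The assignment.}
We assign each nonempty $X_t$ by one of five rules.  The words fresh and stale refer to ages at $t$.
\begin{enumerate}
\item Suppose that $t<\theta-20$ or $t>\theta+M+20$, and that $t$ is not in range of $s^*$.  By (C1), all of $X_t$ is on one side.  Give the fresh requests to $(L,t)$ and the others to $(E,t)$.

\item Suppose that $\theta+20<t<\theta+M-20$.  By (C1), no left request of $X_t$ is fresh and no right request is stale.  Give the left requests to $(E,t)$ and the right requests to $(L,t)$.

\item Suppose that $t$ is in range of $s^*$.  If $t<s^*$, give the fresh requests to the helper at slot $s^*$ and the others to $(E,t)$.  If $t>s^*$, give the stale requests to the helper at slot $s^*$ and the others to $(L,t)$.  The moved requests have age in $[3,M-3]$ at $s^*$, so either helper is eligible.  By (C1), all requests handled by this rule, over all $t$, are on the same side.

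\item Suppose that $t$ is a front slot.  Give the right requests to the helper at slot $s^+(t)$.  They have age at most 36 at $t$, so their age at $s^+(t)$ lies in $[50,M/4+36]$.  Give the fresh left requests to $(L,t)$ and the other left requests to $(E,t)$, with one exception.  If $e$ is a topmost edge for which $(e,t)$ is an isolated visit, and no stale request of $X_t$ lies below $e$, then give all left requests of $X_t$ below $e$ to $(L,t)$.

\item Suppose that $t$ is a back slot.  Give the left requests to the helper at slot $s^-(t)$.  They have age at least $M-36$ at $t$, so their age at $s^-(t)$ lies in $[3M/4-36,M-50]$.  Give the stale right requests to $(E,t)$ and the other right requests to $(L,t)$, with one exception.  If $e$ is a topmost edge for which $(e,t)$ is an isolated visit, and no fresh request of $X_t$ lies below $e$, then give all right requests of $X_t$ below $e$ to $(E,t)$.
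\end{enumerate}
Every request goes to an eligible pair at a pass.  Only requests with $t(x)\in J$ change slots, and they go to the helper at a slot of $J$.  Any other pair $(V,s)$ receives only requests of $X_s$, all on one side.  It has at most one label below each edge $e$, and none unless $s\in N(e)$.  This proves (a).

\medskip\noindent\emph{Counting labels.}
For a visit $(e,t)$, consider the labels of the requests of $X_t$ below $e$.  There are at most two under Rules 1 and 2, and at most three under Rules 4 and 5.  We show that an isolated visit has at most two under Rules 4 and 5 as well.  It suffices to consider a topmost edge $e$ for which $(e,t)$ is an isolated visit, since the edges below it see a subset of its labels.

Let $t$ be a front slot.  A request $x$ below $e$ with $\rho(x)\in I_1$ has $t(x)\in[\theta-M-20,\theta+M+20]$.  This interval lies in $J$ and within distance $M+40$ of $t$.  By isolation, $t(x)=t$, and so $P_1(e)\subseteq[t-M,t]$.  If no stale request of $X_t$ lies below $e$, then the exception in Rule 4 applies, leaving one left label and one right label.  Otherwise the exception does not apply below $e$.  Lemma~\ref{lemma:threshold}(i) then shows that $X_t$ has either no fresh left request or no right request below $e$.  Again there are at most two labels.

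Let $t$ be a back slot.  A request $x$ below $e$ with $\rho(x)\in I_2$ has $t(x)\in[\theta-20,\theta+2M+20]$.  This interval also lies in $J$ and within distance $M+40$ of $t$, so $P_2(e)\subseteq[t-M,t]$.  Either the exception in Rule 5 applies, or Lemma~\ref{lemma:threshold}(ii) shows that $X_t$ has no stale right request or no left request below $e$.  In each case there are at most two labels.

All visits at front and back slots are at inner passes.  Hence only risky visits can need a third label, and by (\ref{eq:loss}) the third labels cost at most $g^*$ in total.  Under Rule 3, each of the $n_e(s^*)$ visits to $e$ has one label of its own, and all of them share one further label at $s^*$.  Compared with two labels per visit, this saves at least $\max\{n_e(s^*)-1,0\}$ labels on $e$, for a total saving of at least $g^*$.  The left side of (b) is thus at most $2\lambda_G(J)+g^*-g^*$.
\end{proof}

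\section{Two Vehicles on a Tree When a Single Vehicle Suffices}
\label{section:main}

Lemma~\ref{lemma:free} bounds the combined work of the two vehicles, but the helper may do more than $R^*$ did.  Since either vehicle can be the helper, we can keep the imbalance small at all times.  Carry out the construction of Section~\ref{section:paying} in every epoch.  In a sum over groups at slot $t$, the groups are those of the epoch containing $t$.

\begin{lemma}
\label{lemma:balance}
The helpers can be chosen so that, for each vehicle $V$ and each interval $I$ of slots,
$$\sum_{{\rm used}\ t\in I}\ \sum_G\big(a_G(V,t)-a^*_G(t)\big)\le{1\over4}.$$
\end{lemma}

\begin{proof}
Call $\sum_{t\in J_G}\big(a_G(V,t)-a^*_G(t)\big)$ the \emph{excess} of $V$ on $G$.  Given the helper for $G$, let $\Delta_G$ be the larger of 0 and the helper's excess.  By Lemma~\ref{lemma:free}(a), the other vehicle's excess is at most 0.  By Lemma~\ref{lemma:free}(b), the two excesses sum to at most 0.  Hence the other vehicle's excess is at most $-\Delta_G$.  Lemmas~\ref{lemma:free}(b) and~\ref{lemma:stages} also give $\Delta_G\le\lambda_G(J_G)\le1/24$.

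Process the groups of all epochs in chronological order of their stages, keeping a counter $D$ that starts at 0.  If $D\le0$, make $E$ the helper and add $\Delta_G$ to $D$.  Otherwise, make $L$ the helper and subtract $\Delta_G$ from $D$.  Then $|D|\le1/24$ throughout.  The excess of $E$ on a group is at most the change in $D$, and the excess of $L$ is at most the negative of that change.

By Lemma~\ref{lemma:free}(a), the terms with $t\notin J_G$ are at most 0, and we drop them.  The stages wholly inside $I$ contribute at most $1/12$, by the bound on $D$.  At most two other stages meet $I$.  Such a stage $J$ contributes at most $\sum_{G:J_G=J}\sum_{t\in J}a_G(V,t)$, which is at most $1/12$ by Lemmas~\ref{lemma:free}(b) and~\ref{lemma:stages}.  The total is at most $1/4$.
\end{proof}

\begin{theorem}
\label{theorem:main}
Given requests with unit-time windows on a tree, algorithm TWO-REPAIR runs in polynomial time and either finds two service runs that together service all requests, or correctly reports that no single run services all requests.  In particular, it is a 2-approximation for the Minimum Vehicle $OPT=1$ Problem with unit-time windows on a tree.
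\end{theorem}

\begin{proof}
By Lemmas~\ref{lemma:timetable} and~\ref{lemma:search}, it suffices to construct a plan from a run $R^*$ that services all requests.  In each epoch, take the used slots, the nodes $u_t,v_t$, and the skeletons $K_t$ from Section~\ref{section:paying}.  Take the standard cut determined by the core, the groups, and the values $\theta_G$.

Assign the requests in branches as in Lemma~\ref{lemma:free}, using the helpers from Lemma~\ref{lemma:balance}.  A request $x$ located in the core of the epoch containing $t(x)$ already lies on $K_{t(x)}$.  Give it to $(L,t(x))$ if it is fresh at that slot, and to $(E,t(x))$ otherwise.  Let $b_{\rm left}(V,t)$ be the total weight of the branch edges that have the label $(V,t,{\rm left})$ below them, and define $b_{\rm right}(V,t)$ in the same way.  The requests assigned in epoch $j$ belong to $B_{j-1}$ if they are left and to $B_j$ if they are right.  Thus (P2) holds.

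The two budgets of $(V,t)$ sum to $\sum_Ga_G(V,t)$.  By (\ref{eq:cost}), (\ref{eq:optcost}), and Lemma~\ref{lemma:balance}, the sum of $c(V,t)$ over the used slots of any interval exceeds the sum of $c^*(t)$ by at most $1/2$.

Let $t_1<t_2<\cdots$ be the used slots.  Define $\tau(V,t_1)=t_1$ and
$$\tau(V,t_{k+1})=\max\big\{t_{k+1},\ \tau(V,t_k)+c(V,t_k)+d(v_{t_k},u_{t_{k+1}})\big\}.$$
These times are multiples of $\delta$ and satisfy (P1).  For a given $k$, let $i\le k$ be the last index with $\tau(V,t_i)=t_i$.  Then
\begin{eqnarray*}
\tau(V,t_k)+c(V,t_k)&=&t_i+\sum_{l=i}^kc(V,t_l)+\sum_{l=i}^{k-1}d(v_{t_l},u_{t_{l+1}})\\
&\le&{1\over2}+t_i+\sum_{l=i}^kc^*(t_l)+\sum_{l=i}^{k-1}d(v_{t_l},u_{t_{l+1}})\\
&\le&{1\over2}+t_k+1.
\end{eqnarray*}
The last step holds because $R^*$ makes its first service in slot $t_i$ no earlier than time $t_i$, and its last service in slot $t_k$ before time $t_k+1$.  Every epoch therefore has a valid sketch, and the sketches form a plan.
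\end{proof}

\section{Optimality of the Bound}
\label{section:hardness}

In \cite{FWrepair}, a reduction from the partition problem shows that the Traveling Repairman Problem with unit-time windows is NP-hard on a tree.  For completeness, we give a reduction of the same kind in the form needed here.

\begin{theorem}
Unless P $=$ NP, no polynomial-time algorithm has approximation ratio less than 2 for the Minimum Vehicle $OPT=1$ Problem with unit-time windows, even on a star.
\end{theorem}

\begin{proof}
Given positive integers $z_1,\ldots,z_k$ with sum $2Z$, it is NP-hard to decide whether some subset of them sums to $Z$ \cite{Karp}.  Let $W=4Z+2$.  Build a star that has, for each $i$, a leaf at distance $z_i$ holding a request with window $[0,W]$.  Add leaves $u$ and $v$ at distance $W$, holding requests with windows $[-W,0]$ and $[W,2W]$, respectively.  Add a leaf $y$ at distance 1 holding two requests, with windows $[-W/2,W/2]$ and $[W/2,3W/2]$.  All windows have length $W$, which scaling reduces to 1.

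A run that services everything must service $u$ first, since all other requests open at time $-W/2$ or later and lie more than $W$ away from $u$.  Symmetrically, it must service $v$ last.  It has at most $3W$ time units between these services and must travel at least $2W+2(2Z+1)=3W$.  It therefore leaves $u$ at time $-W$, reaches the center at time 0, never waits, and visits each leaf once.  Its visit to $y$ must occur at time $W/2=2Z+1$, so the numbers $z_i$ of the leaves visited before $y$ sum to $Z$.  Conversely, any subset with sum $Z$ gives such a run.

An algorithm with ratio less than 2 must return a single run whenever one exists.  Running it for its polynomial time bound and checking its output would decide the partition problem.
\end{proof}

\end{document}
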